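# One Desk-Rejection for Every Fairness Metric: The Price of Universal Fairness under Submission Limits Is Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conference that allows $x$ submissions per author must decide which papers to desk-reject, and different fairness metrics recommend different decisions. We ask how far the limit must be raised before a single decision is at least as fair as every decision with limit $x$, under every symmetric, convex, nondecreasing metric. Suppose that papers have at most $k$ authors and authors have at most $\Delta$ papers. We prove that limit $O(x\log(k\Delta))$ suffices, whatever the size of the conference, and that this order is optimal. The guarantee has no approximation error, and the decision can be found in expected polynomial time. Existence extends to arbitrary monotone submodular valuations, which gives an exact Lorenz domination theorem for indivisible public goods under sparse capacity constraints. For lotteries we also find the leading constant: over a wide range of parameters, the required limit is $(1+o(1))\,x\ln(k^2\Delta)$.

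## 1 Introduction

**Table 1.** The limit needed to match the best decisions available under limit $x$.

| Guarantee | Limit | Reference |
|---|---|---|
| Individual and group fairness, exactly | $2x$, tight | Section 6 |
| All symmetric norms, within $1+\varepsilon$ | $O(\varepsilon^{-1}x\log n)$ for $n$ authors | method of [GM06, GMS23] |
| All metrics, exactly, one set of papers | $\Theta(x\log(k\Delta))$ | Theorems 4.2 and 5.1 |
| All metrics, exactly, lotteries | $(1+o(1))\,x\ln(k^2\Delta)$ | Theorems 4.2 and 5.4 |

Many AI conferences cap the number of papers that one person may submit. Since papers are shared, enforcing the cap also harms coauthors who obeyed it. Cao et al. [CLL+25] measure an author's harm by the fraction of her papers that are rejected. They propose minimizing either the largest fraction (individual fairness) or the average fraction (group fairness). They show that these objectives can disagree, and they leave open how to balance them.

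These two metrics are the ends of a large family. An organizer could equally defend an $\ell_p$ norm of the harms, or the harm to the worst-off tenth of the authors. Any choice can be contested by those it disfavors. We therefore look for a decision that makes the choice unnecessary, by being at least as good as every competitor under every such metric. This is impossible under the competitors' own limit. We determine how much extra room it takes.

- **A universal decision exists.** One set of papers with limit $O(x\log(k\Delta))$ matches or beats every set with limit $x$ under every metric. It can be computed in expected polynomial time.
- **Authors may value their papers differently.** The existence theorem holds for monotone submodular valuations and author-specific limits. The bound is logarithmic in the precision of the valuations.
- **The logarithm is necessary.** This is already so for $k=2$ and $x=2$. For lotteries we prove upper and lower bounds with the same leading term $x\ln(k^2\Delta)$.

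The main idea is to put the optimal decisions for all metrics on one clock $\theta$ and to sample the current one at rate $d\theta/\theta$. This rate reproduces their weighted cost with no multiplicative loss. Each author's capacity has to be paid for only while $\theta$ is within a polynomial factor of her dual price, which produces the logarithm.

**Roadmap.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 defines universal fairness and states the lower bounds. Section 5 states the upper bounds. Section 6 works through the two original metrics, and Section 7 concludes. The appendix contains the remaining proofs.

## 2 Related Works

### 2.1 Submission Limits

Our model is that of [CLL+25]. Li, Song and Zhang [LSZ25] use linear programming and rounding to keep as many papers as possible. Shah [Sha26] designs quotas whose charges depend on the number of coauthors. These works do not optimize several fairness metrics at once.

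### 2.2 Simultaneous Fairness

An outcome that is best for all our metrics is called *Lorenz dominant*. Such outcomes are known to exist under matroid-like structure, as in convex games [DR89], pairwise kidney exchange [RSÜ05] and allocation with matroid rank valuations [BEF21]. They can fail to exist once exchanges involve three parties [CKS26].

Without such structure, the known guarantees are approximate. Kumar and Kleinberg [KK06], Goel and Meyerson [GM06], and Cho and Goel [CG06] approximate all symmetric concave welfare functions within logarithmic factors. Scaling such a solution up does not give exact domination here, because a paper cannot be kept twice.

The closest earlier method combines the optima of a geometric grid of objectives [GM06, GMS23]. In our model it approximates all symmetric norms within $1+\varepsilon$ using limit $O(\varepsilon^{-1}x\log n)$. A grid of cost thresholds replaces $\log n$ by $\log\Delta$. In both cases the factor $\varepsilon^{-1}$ prevents an exact logarithmic bound, and the individual optima must be supplied.

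For other fairness notions, see [FMS18] on the core with public goods and [ABE+25] on maximin shares with extra resources.

### 2.3 Techniques

Several of our ingredients are standard.

- Lemma B.1 is an integrated form of the exponential prices used in online packing [BN09, TU24].
- Lemma B.5 is the Poisson clock argument of [CCPV07], applied to the Poisson rounding of [DRY11].
- Lemma B.7 uses exponential tolls in the style of [AAP93].

What is new is the lossless comparison with all optima at once (Lemmas B.4 and B.8), and a rounding that preserves it.

## 3 Preliminary

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$ and $y(P)=\sum_{j\in P}y_j$. The sum of the $h$ largest coordinates of $c$ is $\mathrm{top}_h(c)$.

### 3.2 Problem Formulation

**Definition 3.1 (Instance).** There are $n$ authors and $m$ papers. Author $i$ has a nonempty set $P_i$ of papers, and paper $j$ has a nonempty set $A_j$ of authors. The integers $k,\Delta\ge2$ satisfy $|A_j|\le k$ and $|P_i|\le\Delta$, and we put $K=k^2\Delta$.

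A set $S\subseteq[m]$ of kept papers is *$x$-feasible* if $|S\cap P_i|\le x$ for all $i$. A lottery is $x$-feasible if every set in its support is. We may assume that the integer $x$ satisfies $1\le x\le\Delta$.

**Definition 3.2 (Share and cost [CLL+25]).** Author $i$ has *share* $u_i(S)=|S\cap P_i|/|P_i|$ and *cost* $c_i(S)=1-u_i(S)$. For $y\in[0,1]^m$, put $u_i(y)=y(P_i)/|P_i|$ and $c_i(y)=1-u_i(y)$. Thus a lottery with marginals $y$ has expected cost vector $c(y)$.

**Definition 3.3 (Fairness metric).** A *fairness metric* is a symmetric, convex, coordinatewise nondecreasing function $f:[0,1]^n\to\mathbb R$. We write $c\preceq c'$ if $f(c)\le f(c')$ for every fairness metric.

The metrics of [CLL+25] are $\zeta_{\mathrm{ind}}=\max_ic_i$ and $\zeta_{\mathrm{group}}=\frac1n\sum_ic_i$.

**Fact 3.4 (Weak majorization [MOA11]).** For $c,c'\in[0,1]^n$, the following are equivalent:

- $c\preceq c'$.
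- $\mathrm{top}_h(c)\le\mathrm{top}_h(c')$ for all $h\in[n]$.
- $\sum_i(c_i-\tau)^+\le\sum_i(c'_i-\tau)^+$ for all $\tau\in[0,1]$.

It therefore suffices to compare the *shortfalls*
$$C_t(S)=\sum_i\big(t-u_i(S)\big)^+$$
at all *levels* $t\in[0,1]$. We define $C_t(y)$ in the same way.

## 4 The Universal Fairness Dilemma

In this section we define our goal and show that it needs a logarithmically larger limit.

### 4.1 Universal Desk-Rejection

**Definition 4.1 (Universal decision).** A set $S$ is *$x$-universal* if $c(S)\preceq c(T)$ for every $x$-feasible set $T$. A lottery $S$ is *$x$-universal ex ante* if $\mathbb E\,c(S)\preceq\mathbb E\,c(T)$ for every $x$-feasible lottery $T$.

Keeping every paper is universal, with limit $\Delta$. We want the smallest limit that always suffices.

### 4.2 Hardness of Universal Desk-Rejection

**Theorem 4.2 (Lower bounds).** Fix $k,\Delta,x$. Suppose that every instance has a $B$-feasible lottery $S$ with $\mathbb E\,c(S)\preceq c(T)$ for all $x$-feasible sets $T$.

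- **Part 1.** If $x\ge2$, then $B\ge\frac x4\lfloor\log_4(\Delta/x)\rfloor$, even for $k=2$.
- **Part 2.** Let $N=3\lceil\ln K\rceil^2$. If $N\le x\le\Delta/N^5$, then
$$B\ge x\big(\ln(k^2\Delta/x)-O(\ln\ln K)\big).$$

The proof is in Appendix A. Both notions in Definition 4.1 imply the hypothesis, so the bounds apply to sets and to lotteries.

## 5 Universally Fair Desk-Rejection

Section 5.1 presents the main theorem, and Section 5.2 gives the sharp bound for lotteries.

### 5.1 One Set for All Metrics

**Theorem 5.1 (Main result, special case of Theorem B.3).** Every instance has an $x$-universal set that is $O(x\log(k\Delta))$-feasible. A randomized algorithm always returns such a set and runs in expected polynomial time.

By Part 1 of Theorem 4.2, this order is optimal whenever $2\le x\le\sqrt\Delta$ and $k\le\Delta^{O(1)}$. Part 2 shows that the dependence on $k$ is also needed.

**Algorithm 1 (Universal desk-rejection).**

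1. At each level $t$ where a shortfall can change slope, compute a linear programming lower bound on the best $x$-feasible shortfall.
2. Solve one convex program that assigns an intensity $y_j$ to each paper (Lemma B.4).
3. Keep paper $j$ with probability $1-(1-1/\Delta)e^{-4y_j}$, and resample until no bad event holds (Lemma B.6).
4. Add papers greedily until every lower bound from Step 1 is met (Lemma B.7).

The conventional rule scans papers in order and rejects a paper if one of its authors has already reached the limit. A single order makes this rule fair for all limits.

**Corollary 5.2 (One order for all limits).** There are a number $\kappa=O(\log(k\Delta))$ and an order of the papers, computable in expected polynomial time, with the following property. For all $x$ and all integers $B\ge4\kappa x$, the conventional rule with limit $B$ returns an $x$-universal set.

*Proof.* Let $S_z$ be the $z$-universal, $\kappa z$-feasible set from Theorem 5.1. List $S_1$, then the new papers of $S_2,S_4,\dots$, up to the first power of two that is at least $\Delta$. Put any other papers last.

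Let $z\in[x,2x)$ be a power of two. The prefix $S_1\cup S_2\cup S_4\cup\dots\cup S_z$ is $2\kappa z$-feasible, so the rule keeps all of it. Keeping further papers raises no cost. ∎

**Remark 5.3.** It is stated in [CLL+25] that the linear relaxation for $\zeta_{\mathrm{group}}$ has an integral optimum. We do not use this statement, and it is false. Take three authors, one paper for each pair, and $x=1$. The vector $(\frac12,\frac12,\frac12)$ has value $1/2$, while the best set has value $2/3$.

### 5.2 The Sharp Limit for Lotteries

**Theorem 5.4 (Lotteries).** Every instance has a lottery that is $x$-universal ex ante and $B$-feasible, where
$$B\le x\big(\ln K+\ln\ln K+O(1)\big)+O(\sqrt x\,\ln K).$$
It can be sampled in polynomial time.

The proof is in Appendix B.5. Let $K\to\infty$ with $x=K^{o(1)}$ in the range of Theorem 4.2, Part 2. The two theorems then show that the optimal limit for lotteries is $(1+o(1))\,x\ln(k^2\Delta)$.

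Theorems 5.1 and 5.4 are incomparable. The first controls realized costs. The second controls expected costs, against a larger class of competitors.

## 6 Case Study

We return to the two metrics of [CLL+25]. The union of an optimal set for $\zeta_{\mathrm{ind}}$ and one for $\zeta_{\mathrm{group}}$ matches both optima with limit $2x$. The next example shows that no smaller limit works.

**Example 6.1.** Let $x\ge2$, and let a professor have $2x$ papers. Each of the first $x$ is written with a different student who has no other paper. Each of the last $x$ is written with a different team of $2x+2$ people, each of whom also has one solo paper.

Keeping the solo papers and the first $x$ papers gives $\zeta_{\mathrm{ind}}=1/2$. Any set that matches this must keep all of the first $x$ papers.

Keeping the solo papers and the last $x$ papers gives total cost $x+\frac12$. Rejecting one team paper already costs $x+1$. So any set that matches the optimal $\zeta_{\mathrm{group}}$ must keep all of the last $x$ papers.

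The two extreme metrics therefore cost a factor of exactly two. By Theorem 4.2, the metrics between them raise the factor to a logarithm. By Theorem 5.1, they raise it no further.

## 7 Conclusion

A logarithmic increase in the submission limit removes the need to choose a fairness metric, and no smaller increase does so. We have not optimized the constant in Theorem 5.1, and it is too large for direct use at current conference sizes. Two questions remain open. The first is whether sets attain the same leading constant as lotteries. The second is whether value queries suffice to compute the set in Theorem B.3 when the limits are unbounded.

# Appendix

**Roadmap.** Appendix A proves the lower bounds. Appendix B proves the general form of Theorem 5.1, and then Theorem 5.4. Auxiliary notation is local to each appendix.

## A Missing Proofs in Section 4

### A.1 Basic Definitions

The hard instances have tiers of students who compete for the same professors. Later tiers start with larger shares, but they use the professors' capacity more efficiently.

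**Definition A.1 (Tiered instance).** Each tier $\ell\in[L]$ has positive integers $\eta_\ell,\kappa_\ell,d_\ell$ and an integer $s_\ell\ge0$. Put
$$t_\ell=\frac{s_\ell+1}{d_\ell},\qquad v_\ell=\frac{\kappa_\ell}{\eta_\ell d_\ell}.$$
We require $\eta_\ell+\kappa_\ell\le k$ and $s_\ell+1\le\min\{x,d_\ell\}$. For $\ell<L$ we also require $t_\ell\le s_{\ell+1}/d_{\ell+1}$.

There are $H$ professors. For each tier, split them into panels of size $\eta_\ell$. Give each panel $x$ teams of $\kappa_\ell$ new students. Each such student has $d_\ell$ papers, of which $s_\ell$ are solo papers. The others depend on the type of the tier.

- In an *open* tier, each team writes $d_\ell-s_\ell$ *joint* papers with its panel.
- In a *gated* tier, $\kappa_\ell=1$ and each student writes one joint paper with her panel. The tier's students are split into groups of $k-1$, and each group writes $d_\ell-s_\ell-1$ *filler* papers. The tier's filler papers are split into batches of $\Delta$. Each batch has one new coauthor, its *gatekeeper*.

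Choose $H$ so that all these splits are exact. Add solo papers until each professor has a prescribed number $d_0$ of papers.

**Lemma A.2.** In a tiered instance, let $y\in[0,1]^m$ satisfy $y(P_i)\le B$ for all $i$, and $c(y)\preceq c(T)$ for all $x$-feasible sets $T$. Let $\mathrm{Err}_\ell$ be the sum of the following quantities under $y$:

- (a) the total share that students of tiers at most $\ell$ obtain from filler papers;
- (b) the total share of the gatekeepers;
- (c) the total share of the professors, omitted if $t_\ell\le x/d_0$.

Suppose that $\mathrm{Err}_\ell\le\beta Hxv_\ell$ for all $\ell$ and $v_{\ell+1}\ge\nu v_\ell$ for $\ell<L$, where $\beta<1<\nu$. Then $B\ge(1-\beta)(1-1/\nu)Lx$.

*Proof.* Let $x\mu_\ell$ be the average $y$-load of a professor from the joint papers of tier $\ell$. Then $B\ge x\sum_\ell\mu_\ell$. These papers give their students a total share of $Hx\mu_\ell v_\ell$.

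Let $T_\ell$ consist of all students' solo papers and one joint paper for each team of tier $\ell$. It is $x$-feasible, so Fact 3.4 gives
$$\sum_i\min\{t_\ell,u_i(y)\}\ge\sum_i\min\{t_\ell,u_i(T_\ell)\}.$$

Subtract from both sides the value attained by the students' solo papers alone. On the right, the students then contribute $Hxv_\ell$. On the left, students of later tiers contribute at most zero, because their solo papers already reach $t_\ell$. If $t_\ell\le x/d_0$, every professor already contributes the maximum value $t_\ell$ on the right. Therefore
$$V_\ell:=\sum_{h\le\ell}\mu_hv_h\ge v_\ell-\frac{\mathrm{Err}_\ell}{Hx}\ge(1-\beta)v_\ell.$$
Summation by parts gives
$$\sum_\ell\mu_\ell=\sum_{\ell<L}V_\ell\Big(\frac1{v_\ell}-\frac1{v_{\ell+1}}\Big)+\frac{V_L}{v_L}\ge(1-\beta)\Big(1-\frac1\nu\Big)L.\qquad∎$$

### A.2 Proof of Theorem 4.2

We apply Lemma A.2 to the marginals of the lottery.

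**Part 1.** Let $L=\lfloor\log_4(\Delta/x)\rfloor$, which we may assume is positive. Take $H=1$, $d_0=\Delta$, and $L$ open tiers with $\eta_\ell=\kappa_\ell=s_\ell=1$ and $d_\ell=2^{L-\ell+1}$. The professor has fewer than $x2^{L+1}\le\Delta$ joint papers, so the instance is valid.

Suppose $B<xL/4$. Then $\mathrm{Err}_\ell\le B/\Delta\le L4^{-L}/4\le xv_\ell/2$. Lemma A.2 with $\beta=1/2$ and $\nu=2$ gives $B\ge xL/4$, a contradiction.

**Part 2.** Put $\rho=\lceil\ln K\rceil$, so that $N=3\rho^2$. We may assume $B\le\rho x$. Let $D=\lfloor\Delta/(xN^4)\rfloor\ge N$ and $d_0=xND$.

Consider the sequence that starts at $N$ and follows the rule $a\mapsto\lceil(1+1/\rho)a\rceil$. Call its terms that are at most $b$ the *ladder to $b$*. Consecutive ratios lie in $[1+1/\rho,\ 1+1/\rho+1/N]$. Hence the ladder has at least $\ln(b/N)/(1/\rho+1/N)$ terms and at most $(\rho+1)\ln b$ terms.

Set $s_\ell=\ell-1$, and use three consecutive runs of tiers:

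1. Gated tiers with $d_\ell=N^2D$, where $\eta_\ell$ descends the ladder to $k-1$.
2. Open tiers with $\eta_\ell=\kappa_\ell=1$, where $d_\ell$ descends the ladder to $D$.
3. Open tiers with $\eta_\ell=1$ and $d_\ell=N$, where $\kappa_\ell$ ascends the ladder to $k-1$.

Then $v_{\ell+1}\ge(1+1/\rho)v_\ell$, and
$$\frac{\ln\big((k-1)^2D/N^3\big)}{1/\rho+1/N}\le L\le\rho(\rho+1)\le N.$$
The $d_\ell$ are nonincreasing and lie in $[N,\Delta]$. Each professor has at most $xLD\le d_0\le\Delta$ joint papers. So the instance is valid. We now bound the three errors.

*(a)* Put $d=N^2D$, so that $dB/\Delta\le\rho/N^2$. A gated tier $h$ has $J=Hx/\eta_h$ students and at most $Jd/((k-1)\Delta)$ gatekeepers. Each gatekeeper admits filler mass at most $B$, and each unit of mass gives the students a total share of $(k-1)/d$. So the tier obtains at most $JB/\Delta=Hxv_h\,dB/\Delta$ from filler papers. The sum over $h\le\ell$ is at most $Hxv_\ell\,\rho/N$.

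*(b)* Each gatekeeper has share at most $B/\Delta$. The gatekeepers of one tier therefore have total share at most
$$\frac{Hx}{(k-1)\Delta}\cdot\frac{dB}\Delta\le Hxv_\ell\frac{\rho}{N^2}.$$
The sum over all tiers is at most $Hxv_\ell\,\rho/N$.

*(c)* If tier $\ell$ is gated, then $t_\ell\le1/(ND)=x/d_0$, and this term is omitted. Otherwise $v_\ell\ge1/D$, and the term is at most $HB/d_0\le Hxv_\ell\,\rho/N$.

Lemma A.2 applies with $\beta=3\rho/N=1/\rho$ and $\nu=1+1/\rho$. It gives
$$\frac Bx\ge\Big(1-\frac1\rho\Big)\frac L{\rho+1}\ge\ln\frac Kx-O(\ln\rho).\qquad∎$$

## B Missing Proofs in Section 5

### B.1 The Clock and the Price Bound

We use the minimax theorem in the following form. Take finitely many continuous convex functions on a compact convex set. If every combination with strictly positive weights is nonpositive at some point, then all the functions are nonpositive at a common point.

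Our weights will be $\lambda_\ell>0$ for levels $t_1<\dots<t_L$, and *prices* $q_i>0$ for authors. Put $\Theta_\ell=\lambda_\ell+\dots+\lambda_L$ and $\Theta_{L+1}=0$. Define the *clock* by
$$\ell(\theta)=\ell\quad\text{for }\theta\in(\Theta_{\ell+1},\Theta_\ell].$$
The clock is nonincreasing, and $\sum_\ell\lambda_\ell F_\ell=\int_0^{\Theta_1}F_{\ell(\theta)}\,d\theta$ for any numbers $F_\ell$.

**Lemma B.1 (Price bound).** Let $r^1,\dots,r^L\ge0$ satisfy $r^\ell(P_i)\le x_i$ for all $\ell,i$. Let $\gamma,\varepsilon\in(0,1)$, and put $\psi_\gamma(z)=\min\{k,z\}\mathbf 1[z\ge\gamma]$. Then
$$\int_0^{\Theta_1}\sum_jr_j^{\ell(\theta)}\,\psi_\gamma\Big(\frac{q(A_j)}\theta\Big)d\theta\le\frac{\ln(k^2/(\varepsilon\gamma))}{1-\varepsilon}\sum_ix_iq_i.$$

*Proof.* Put $a=\varepsilon\gamma/k$ and $\varphi(z)=\min\{k,(z-a)^+/(1-\varepsilon)\}$. If at most $k$ nonnegative numbers $z_i$ have sum $Z\ge\gamma$, then $\sum_i(z_i-a)^+\ge(1-\varepsilon)Z$. Hence $\psi_\gamma(\sum_iz_i)\le\sum_i\varphi(z_i)$ always holds for such numbers, whatever their sum.

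The integrand is therefore at most $\sum_ix_i\varphi(q_i/\theta)$. Substitution and integration by parts give
$$\int_0^\infty\varphi(q_i/\theta)\,d\theta=q_i\int_0^\infty\frac{\varphi'(z)}z\,dz=\frac{q_i}{1-\varepsilon}\ln\frac{a+(1-\varepsilon)k}a\le\frac{q_i}{1-\varepsilon}\ln\frac ka.\qquad∎$$

### B.2 General Valuations and the Convex Program

**Definition B.2 (General instance).** Author $i$ has an integer limit $x_i\in[1,\Delta]$ and a monotone submodular share function $u_i:2^{[m]}\to[0,1]$. This function depends only on $S\cap P_i$ and satisfies $u_i(P_i)=1$. Its values are fractions with denominators at most $W$. Costs and shortfalls are defined as before.

A *bundle* of author $i$ is a subset of $P_i$ of size at most $x_i$. A *bundle oracle* receives nonnegative paper prices and a number $t$. It returns a cheapest bundle with share at least $t$, if there is one.

**Theorem B.3 (General version of Theorem 5.1).** Every general instance has a set $S$ such that:

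- **Part 1.** $|S\cap P_i|=O(x_i\log(k\Delta W))$ for all $i$, with an absolute constant.
- **Part 2.** $c(S)\preceq c(T)$ for every set $T$ with $|T\cap P_i|\le x_i$ for all $i$.

Given value and bundle oracles, such a set can be found in expected time polynomial in $n,m,W$.

Definition 3.2 is the case $W=\Delta$, and its bundle oracle takes the $\lceil t|P_i|\rceil$ cheapest papers. So Theorem 5.1 follows. For additive shares given by integer weights of total at most $W$, the oracle is a knapsack dynamic program. If the limits are bounded by a constant, enumeration implements it for all valuations.

An author with $u_i\equiv1$ is a pure capacity constraint, and an author with $x_i=|P_i|$ is a pure beneficiary. Thus the theorem covers indivisible public goods under arbitrary overlapping cardinality constraints.

**Levels and gains.** Let $0=t_0<t_1<\dots<t_L=1$ be all fractions in $[0,1]$ with denominator at most $W$. Then $L\le W^2$ and $\tau_h:=t_h-t_{h-1}\ge W^{-2}$. Define
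$$X_{\ell,i}(S)=(t_\ell-u_i(S))^+=\sum_{h=1}^{\ell}\tau_h\mathbf 1[u_i(S)<t_h],$$
$$g_{\ell,i,j}(S)=X_{\ell,i}(S)-X_{\ell,i}(S\cup\{j\}).$$
Both quantities are nondecreasing in $\ell$, and each is either zero or at least $W^{-2}$. The function $\min\{t_\ell,u_i\}$ is monotone submodular. So the gains are nonincreasing in $S$, and for all sets $S,Q$,
$$X_{\ell,i}(S)\le X_{\ell,i}(Q)+\sum_{j\in Q}g_{\ell,i,j}(S).\tag{1}$$

**Benchmarks.** Let $\Pi_i\subseteq[0,1]^{P_i}\times[0,1]^L$ be the polytope of pairs $(r,a)$ for which some random bundle $Q$ of author $i$ satisfies
$$\Pr[j\in Q]\le r_j\ \ \text{for all }j\in P_i,\qquad\Pr[u_i(Q)\ge t_h]\ge a_h\ \ \text{for all }h\in[L].$$
Define
$$b_\ell=\min\Big\{\sum_i\sum_{h\le\ell}\tau_h(1-a_{i,h})\ :\ (r|_{P_i},a_i)\in\Pi_i\text{ and }r(P_i)\le x_i\text{ for all }i\Big\}.$$
Every $T$ in Part 2 gives a feasible solution, so $b_\ell\le C_{t_\ell}(T)$.

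Fix an optimal solution $r^\ell$ with random bundles $Q_i^\ell$. Then $\sum_i\mathbb E\,X_{\ell,i}(Q_i^\ell)\le b_\ell$. Our goal is a single set with $C_{t_\ell}(S)\le b_\ell$ for every $\ell$.

**Parameters.** Set
$$M=4k\Delta W^2,\quad\delta=M^{-5},\quad\Lambda=M^{10},\quad\Gamma=\lceil\ln(k\Lambda)\rceil,\quad\alpha=24\ln M.$$
Note that $M\ge16$. For $\sigma_i\in\mathbb R_{\ge0}^L$, define the convex surrogate
$$\Phi_{\ell,i}=\sum_{h\le\ell}\tau_he^{-\sigma_{i,h}}\in[0,1].$$

**Lemma B.4 (Simultaneous feasibility).** There are $y$ and $\sigma$ with $(y|_{P_i},\sigma_i)\in\Gamma\Pi_i$ for all $i$, such that
$$y(P_i)\le\alpha x_i\ \ \text{for all }i,\qquad\sum_i(\Phi_{\ell,i}-\delta)^+\le b_\ell\ \ \text{for all }\ell.\tag{2}$$

*Proof.* Introduce variables $w_i\in[0,1]$, and consider the constraints
$$\sum_i(\Phi_{\ell,i}-w_i)^+-b_\ell\le0,\qquad y(P_i)+\Lambda w_i-\alpha x_i\le0.\tag{3}$$
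They force $w_i\le\alpha\Delta/\Lambda\le\delta$, so they imply (2). Their left sides are convex, and the domain is compact and convex. It therefore suffices to fix positive weights $\lambda,q$ and make the weighted sum of the left sides nonpositive.

*Step 1: choosing $y$ and $\sigma$.* Call paper $j$ *expensive* at time $\theta$ if $q(A_j)>k\theta$. Let $Q_i(\theta)$ be $Q_i^{\ell(\theta)}$ with its expensive papers removed, and put $a_{i,h}(\theta)=\Pr[u_i(Q_i(\theta))\ge t_h]$. Define
$$y_j=\int_0^{\Theta_1}r_j^{\ell(\theta)}\,\mathbf 1\Big[\frac{q(A_j)}k\le\theta\le\Lambda q(A_j)\Big]\frac{d\theta}\theta,$$
$$\sigma_{i,h}=\int_0^{\Theta_1}a_{i,h}(\theta)\,\mathbf 1\Big[\frac{q_i}k\le\theta\le\Lambda q_i\Big]\frac{d\theta}\theta.$$
Both are at most $\Gamma$.

Mix the bundles $Q_i(\theta)$ with density $1/(\Gamma\theta)$ over $[q_i/k,\Lambda q_i]\cap(0,\Theta_1]$, and give the remaining probability to the empty bundle. For $j\in P_i$ we have $\Lambda q_i\le\Lambda q(A_j)$, so this mixture contains $j$ with probability at most $y_j/\Gamma$. Hence $(y|_{P_i},\sigma_i)\in\Gamma\Pi_i$.

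*Step 2: choosing $w$.* Put $\theta_i=\min\{\Theta_1,\Lambda q_i\}$. Let $w_i=\Phi_{\ell(\theta_i),i}$ if $\Lambda q_i\le\Theta_1$, and let $w_i=0$ otherwise. Since $\Phi_{\ell(\theta),i}$ is nonincreasing in $\theta$,
$$\sum_\ell\lambda_\ell(\Phi_{\ell,i}-w_i)^++\Lambda q_iw_i=\int_0^{\theta_i}\Phi_{\ell(\theta),i}\,d\theta=\sum_h\tau_h\,\omega_h\,e^{-\sigma_{i,h}},\tag{4}$$
where $\omega_h=\min\{\theta_i,\Theta_h\}$.

*Step 3: the lossless comparison.* The function
$$\omega\mapsto\omega\exp\Big(-\int_{q_i/k}^\omega a_{i,h}(\theta)\frac{d\theta}\theta\Big)$$
equals $q_i/k$ at $\omega=q_i/k$. Beyond that point, its derivative is at most $1-a_{i,h}(\omega)$ almost everywhere. Thus
$$\omega_he^{-\sigma_{i,h}}\le\frac{q_i}k+\int_0^{\omega_h}\big(1-a_{i,h}(\theta)\big)d\theta.$$
This also holds trivially when $\omega_h<q_i/k$. Multiplying by $\tau_h$ and summing, we find that (4) is at most
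$$\frac{q_i}k+\int_0^{\theta_i}\mathbb E\,X_{\ell(\theta),i}\big(Q_i(\theta)\big)\,d\theta.\tag{5}$$

*Step 4: adding up.* Removing expensive papers changes $Q_i^{\ell(\theta)}$ with probability at most the sum of $r_j^{\ell(\theta)}$ over the expensive $j\in P_i$. Also $X_{\ell,i}\in[0,1]$, and each paper has at most $k$ authors. So the sum of (5) over all authors is at most
$$\sum_i\frac{q_i}k+\sum_\ell\lambda_\ell b_\ell+\int_0^{\Theta_1}\sum_jr_j^{\ell(\theta)}\,k\,\mathbf 1\Big[\frac{q(A_j)}\theta>k\Big]d\theta.$$
Moreover,
$$\sum_iq_i\,y(P_i)=\int_0^{\Theta_1}\sum_jr_j^{\ell(\theta)}\,\frac{q(A_j)}\theta\,\mathbf 1\Big[\frac1\Lambda\le\frac{q(A_j)}\theta\le k\Big]d\theta.$$

The last two integrals add up to the integral in Lemma B.1 with $\gamma=1/\Lambda$. Take $\varepsilon=1/2$ there. The weighted sum of the left sides of (3) is then at most
$$\Big(\frac1k+2\ln(2k^2\Lambda)-\alpha\Big)\sum_ix_iq_i\le0,$$
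because $2k^2\le M^2/32$. ∎

### B.3 Rounding

Let $R(y)$ contain each paper $j$ independently with probability $1-e^{-y_j}$.

**Lemma B.5 (The surrogate is an upper bound).** If $(y|_{P_i},\sigma_i)\in\Gamma\Pi_i$, then $\mathbb E\,X_{\ell,i}(R(y))\le\Phi_{\ell,i}$ for all $\ell$.

*Proof.* There are bundles $Q_1,Q_2,\dots$ and weights $\mu_a\ge0$ such that
$$\sum_a\mu_a\mathbf 1_{Q_a}\le y,\qquad\sum_{a:\,u_i(Q_a)\ge t_h}\mu_a\ge\sigma_{i,h}\ \ \text{for all }h.$$
Sort the bundles by increasing share.

The function $F(z)=\mathbb E\,X_{\ell,i}(R(z))$ is nonincreasing, and $\partial_jF(z)=-\mathbb E\,g_{\ell,i,j}(R(z))$. By (1), its derivative in direction $\mathbf 1_Q$ is at most $X_{\ell,i}(Q)-F(z)$. Integrating gives
$$F(z+\mu\mathbf 1_Q)\le e^{-\mu}F(z)+(1-e^{-\mu})X_{\ell,i}(Q).$$

Activate each $Q_a$ independently with probability $1-e^{-\mu_a}$. Start from $F(0)\le t_\ell$ and apply the last inequality to the bundles in order. It shows that $F(y)$ is at most the expected shortfall of the last active bundle, counted as $t_\ell$ if none is active. The last active bundle has the largest share, so this expectation equals
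$$\sum_{h\le\ell}\tau_h\Pr[\text{no active bundle has share at least }t_h]\le\Phi_{\ell,i}.\qquad∎$$

We use the local lemma in the following form [MT10]. Let bad events be determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $d$ other events, where $ep(d+1)\le1$. Then some outcome avoids them all, and resampling finds one in an expected number of steps linear in the number of events.

**Lemma B.6 (Rounding with error independent of $n$).** Let $(y|_{P_i},\sigma_i)\in\Gamma\Pi_i$ for all $i$, and suppose that each inequality in (2) holds up to an additive error of $1$. Then there is a set $R$ with
$$|R\cap P_i|=O(x_i\log M)\ \ \text{for all }i,\qquad C_{t_\ell}(R)\le b_\ell+M^{13}\ \ \text{for all }\ell.$$

*Proof.* Let $R_0$ contain each paper independently with probability $1/\Delta$. Let $R$ be the union of $R_0$ and four copies of $R(y)$, all independent. Different papers enter $R$ independently.

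Classify the pairs $(\ell,i)$ so that *light* pairs have $\Phi_{\ell,i}\le4\Delta\delta$ and *heavy* pairs have $\Phi_{\ell,i}\ge2\Delta\delta$. A pair satisfying both conditions may go in either class.

For a light pair, Lemma B.5 and Markov's inequality give $\Pr[X_{\ell,i}(R(y))>0]\le4\Delta W^2\delta\le M^{-4}$. The four copies therefore give
$$\Pr[X_{\ell,i}(R)>0]\le M^{-16}.\tag{6}$$

For a heavy pair, fix a set $S$ and enumerate $P_i=\{j_1,j_2,\dots\}$. Since gains are nonincreasing,
$$X_{\ell,i}(S)-X_{\ell,i}(S\cup R_0)\ge\sum_a\mathbf 1[j_a\in R_0]\;g_{\ell,i,j_a}\big(S\cup\{j_1,\dots,j_{a-1}\}\big).$$
The right side has expectation $X_{\ell,i}(S)/\Delta$, because $u_i(P_i)=1$. Hence
$$\mathbb E\,X_{\ell,i}(R)\le(1-1/\Delta)\Phi_{\ell,i}\le\Phi_{\ell,i}-2\delta.\tag{7}$$

Greedily color the authors with $k\Delta$ colors so that coauthors receive different colors. For each level and color, split the heavy pairs into *blocks* of size $M^{12}$, with fewer than $M^{12}$ pairs left over. The variables $X_{\ell,i}(R)$ within one block are independent. There are three kinds of bad events.

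- *An author has $|R\cap P_i|\ge6(4\alpha x_i+5)+16\log_2M$.* The mean is at most $4\alpha x_i+5$. Chernoff's bound $\Pr[Z\ge z]\le2^{-z}$, valid for $z\ge6\,\mathbb EZ$, gives probability at most $M^{-16}$.
- *A light pair has $X_{\ell,i}(R)>0$.* By (6), this has probability at most $M^{-16}$.
- *A block has $\sum X_{\ell,i}(R)>\sum(\Phi_{\ell,i}-\delta)$.* By (7) and Hoeffding's inequality, this has probability at most $\exp(-2M^{12}\delta^2)=\exp(-2M^2)\le M^{-16}$.

Each event depends on at most $\Delta M^{12}$ papers, and each paper affects at most $k(L+1)\le2kW^2$ events. So each event shares variables with at most $M^{13}/2$ others, and the local lemma applies.

In an outcome with no bad event, light pairs contribute nothing to $C_{t_\ell}(R)$. Blocks contribute at most $b_\ell+1$. Leftover pairs contribute at most $k\Delta M^{12}\le M^{13}/4$. ∎

### B.4 Removing the Error

**Lemma B.7 (Exact repair).** Suppose that $C_{t_\ell}(R)\le b_\ell+M^{13}$ for all $\ell$. In polynomial time, we can add $O(x_i\log M)$ papers of each author $i$ and obtain a set $S$ with $C_{t_\ell}(S)\le b_\ell$ for all $\ell$.

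*Proof.* Start with $S=R$. Define the *deficit* $D_\ell=C_{t_\ell}(S)-b_\ell$ and the *gain* $G_{\ell,j}=\sum_ig_{\ell,i,j}(S)$. Gains are nondecreasing in $\ell$, and positive gains are at least $W^{-2}$. Applying (1) to $Q_i^\ell$, taking expectations and summing gives
$$D_\ell\le\sum_jr_j^\ell\,G_{\ell,j}.\tag{8}$$

Let $h_i$ count the papers of author $i$ added so far. Put
$$z_i=(1+1/x_i)^{h_i}-1,\qquad Z=\sum_iz_i,\qquad\mathrm{toll}(j)=\sum_{i\in A_j}z_i/x_i.$$
Then $\mathrm{toll}(j)\le Z$ and $\sum_jr_j^\ell\,\mathrm{toll}(j)\le Z$. Adding paper $j$ raises $Z$ by at most $\mathrm{toll}(j)+k$.

*One step.* At a level $\ell$ with $D_\ell>0$, add the paper $j$ of positive gain that minimizes $\mathrm{toll}(j)/G_{\ell,j}$. By (8), such a paper exists and its ratio is at most $Z/D_\ell$. Hence
$$Z_{\mathrm{new}}\le Z\exp\big(\min\{1,G_{\ell,j}/D_\ell\}\big)+k.\tag{9}$$

*Phases.* Run one phase for each $E=M^{13},M^{13}/2,\dots$ with $E>W^{-2}$. All deficits are at most $E$ when the phase begins. While some deficit exceeds $E/2$, take a step at the lowest level with such a deficit.

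Consider the level used in the last step of a phase. Its deficit exceeded $E/2$ throughout the phase, so it is at least as high as every level used earlier in the phase. Each earlier step therefore reduced its deficit by at least that step's gain. It follows that the earlier gains sum to less than $E/2$. So the phase has at most $EW^2/2+1$ steps, and its exponents in (9) sum to at most $2$.

There are at most $14\log_2M$ phases and at most $M^{14}$ steps in total. Initially $Z=0$, so at the end
$$1+Z\le1+kM^{14}e^{28\log_2M}\le M^{56}.$$
Since $(1+1/x_i)^{x_i}\ge2$, this gives $h_i\le56\,x_i\log_2M$.

*The last paper.* All deficits are now at most $W^{-2}$. If any is positive, take one step at the lowest level with positive deficit. The added paper has gain at least $W^{-2}$ at that level and at all higher levels, so no positive deficit remains. ∎

**Proof of Theorem B.3.** Lemmas B.4, B.6 and B.7 give a set $S$ that satisfies Part 1. For every competitor $T$ and every $\ell$, we have $C_{t_\ell}(S)\le b_\ell\le C_{t_\ell}(T)$. Both shortfalls vanish at $t=0$ and are linear between consecutive levels. So the inequality holds for all $t\in[0,1]$, and Fact 3.4 gives Part 2.

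For the running time, take $k$ and $\Delta$ as small as Definition 3.1 allows, so that $M$ is polynomial in $n,m,W$. A linear function can be maximized over $\Pi_i$ with at most $L$ bundle queries, as follows. Set each paper coordinate with a nonnegative coefficient to $1$, and give that paper price zero. Price each other paper at the negative of its coefficient. Set each level coordinate with a negative coefficient to $0$. Then compare the empty bundle with a cheapest bundle for each level.

Linear optimization and separation over rational polytopes are polynomially equivalent [GLS88], so we can separate over each $\Pi_i$. The ellipsoid method then computes every $b_\ell$. It also minimizes the largest violation in (2) to within $1$, since this violation is a convex function with a polynomial Lipschitz constant.

The resampling in Lemma B.6 takes expected polynomial time. Its thresholds and probability bounds have slack, so polynomially many bits of precision suffice. Lemma B.7 takes polynomial time. ∎

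### B.5 Lotteries

We return to the shares of Definition 3.2 and a common limit $x$. Let
$$\mathcal F=\{r\in[0,1]^m:r(P_i)\le x\text{ for all }i\},$$
$$\alpha^*=\frac{\ln K+\ln\ln K}{1-1/\ln K}=\ln K+\ln\ln K+O(1).$$

**Lemma B.8 (Fractional domination).** Some $y\in[0,1]^m$ satisfies $y(P_i)\le\alpha^*x$ for all $i$, and $c(y)\preceq c(r)$ for all $r\in\mathcal F$.

*Proof.* By Fact 3.4 and compactness, it suffices to handle any finite list of levels $t_1<\dots<t_L$. Let $r^\ell$ minimize $C_{t_\ell}$ over $\mathcal F$, with value $b_\ell$. Define
$$g_{\ell,j}(y)=\mathbf 1[y_j<1]\sum_{i\in A_j:\ u_i(y)<t_\ell}\frac1{|P_i|}.$$
This is nondecreasing in $\ell$ and lies in $\{0\}\cup[1/\Delta,k]$. When $y_j<1$, it is the rate at which $C_{t_\ell}$ falls as $y_j$ increases.

If $u_i(y)<t_\ell$, then
$$(t_\ell-u_i(y))-(t_\ell-u_i(r^\ell))^+\le u_i(r^\ell)-u_i(y)\le\frac1{|P_i|}\sum_{j\in P_i:\ y_j<1}r_j^\ell.$$
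Summing over these authors gives
$$C_{t_\ell}(y)-b_\ell\le\sum_jr_j^\ell\,g_{\ell,j}(y).\tag{10}$$

Fix positive weights $\lambda,q$. For $\theta\in[0,\Theta_1]$, put
$$V(\theta)=\min_{y\in[0,1]^m}\Big\{\int_0^\theta\big(C_{t_{\ell(s)}}(y)-b_{\ell(s)}\big)\,ds+\sum_jq(A_j)\,y_j\Big\}.$$
The function $V$ is Lipschitz, and $V(0)=0$.

Let $y$ attain the minimum at time $\theta>0$. Increasing $y_j$ cannot improve the objective, and the clock is nonincreasing. Hence
$$q(A_j)\ge\int_0^\theta g_{\ell(s),j}(y)\,ds\ge\theta\,g_{\ell(\theta),j}(y).$$
It follows that $g_{\ell(\theta),j}(y)\le\psi_{1/\Delta}(q(A_j)/\theta)$.

The same $y$ is a candidate at times just after $\theta$. By (10), for almost every $\theta$,
$$V'(\theta)\le C_{t_{\ell(\theta)}}(y)-b_{\ell(\theta)}\le\sum_jr_j^{\ell(\theta)}\,\psi_{1/\Delta}\Big(\frac{q(A_j)}\theta\Big).$$
Lemma B.1 with $\varepsilon=1/\ln K$ gives $V(\Theta_1)\le\alpha^*x\sum_iq_i$. So some $y$ satisfies
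$$\sum_\ell\lambda_\ell\big(C_{t_\ell}(y)-b_\ell\big)+\sum_iq_i\big(y(P_i)-\alpha^*x\big)\le0.$$
The minimax theorem completes the proof. ∎

**Lemma B.9 (From marginals to a lottery).** Let $y\in[0,1]^m$ satisfy $y(P_i)\le A$ for all $i$, and let $\varepsilon\in(0,1]$. Put
$$B=\big\lceil(1+\varepsilon)^2A+2\varepsilon^{-1}\ln(2k/\varepsilon)\big\rceil.$$
There is an efficiently sampled $B$-feasible lottery that keeps each paper $j$ with probability at least $y_j$.

*Proof.* Sample each paper independently with probability $\min\{1,(1+\varepsilon)y_j\}$. Call a paper *certain* if this probability is $1$. Delete every other sampled paper that has an author with more than $B$ sampled papers. Each author has at most $(1+\varepsilon)A\le B$ certain papers, so the result is $B$-feasible.

Condition on sampling a paper $j$ that is not certain. For $i\in A_j$, let $Z$ count the other sampled papers of $i$. Markov's inequality for $(1+\varepsilon)^Z$, together with $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$, gives
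$$\Pr[Z\ge B]\le\exp\Big(\varepsilon(1+\varepsilon)A-\frac{\varepsilon B}{1+\varepsilon}\Big)\le\frac\varepsilon{2k}.$$
By a union bound over $A_j$, paper $j$ is kept with probability at least $(1+\varepsilon)(1-\varepsilon/2)y_j\ge y_j$. ∎

**Proof of Theorem 5.4.** The identity $\mathrm{top}_h(c)=\min_\tau\{h\tau+\sum_i(c_i-\tau)^+\}$ lets us handle these sums by linear programming, as in [GM06]. Compute $\beta_h=\min_{r\in\mathcal F}\mathrm{top}_h(c(r))$ for each $h\in[n]$. Then minimize $\max_iy(P_i)$ over $y\in[0,1]^m$, subject to $\mathrm{top}_h(c(y))\le\beta_h$ for all $h$. By Lemma B.8, the optimum is at most $\alpha^*x$.

Apply Lemma B.9 with $A=\alpha^*x$ and $\varepsilon=x^{-1/2}$. Since $x\le\Delta$, the resulting limit is $B\le\alpha^*x+O(\sqrt x\ln K)$.

The expected costs of this lottery are coordinatewise at most $c(y)$. Every $x$-feasible lottery has marginals $r\in\mathcal F$, and $c(y)\preceq c(r)$ by Fact 3.4. Hence our lottery is $x$-universal ex ante. ∎
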